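# Fundamental Limits of Cooperative Gradient Coding

Claude

*Autonomous unpublished manuscript*

**Abstract.** In cooperative gradient coding (CoGC), clients share gradients over unreliable links and upload combinations of what they received, so that a server can recover the exact sum. This work determines how much sharing is needed to compress the uplink. Let client-to-client links succeed with probability $q<1$ and uplinks with probability $q_0<1$. Over all one-shot vector-linear schemes in large networks, the least sharing load that reduces the server's download by a factor $b$ is $(1+o(1))\,q^{-b}/q_0$ as $b\to\infty$. If the server must learn nothing but the sum and there are no pre-shared keys, the least load is $(1+o(1))\,q^{-(b+1)}/q_0$. Security therefore costs asymptotically exactly one unit of compression. Even unlimited sharing among $M$ clients cannot reduce the download by more than a factor $(1+o(1))\log_{1/q}M$. Explicit codes attain all three limits. The converse rests on a threshold inequality for monotone families of subspaces, valid over every field.

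## I. Introduction

Gradient coding (GC) lets a parameter server (PS) compute an exact sum of gradients despite stragglers [2]. Its central question is what redundancy buys. For a known data placement, Ye and Abbe [3] answered it for linear codes: with $s$ stragglers, each upload can be shortened by a factor $b$ if and only if each dataset is replicated at least $s+b$ times. Later work simplified the codes [4] and treated heterogeneous and hierarchical placements [5], [6].

Datasets cannot be replicated in federated learning. Weng, Ren, Xiao and Skoglund [1] therefore proposed CoGC, which creates redundancy by exchanging gradients over lossy links. The resulting placement is random, and each client knows only its own part of it. Standard GC decoding then discards every incomplete partial sum and often fails. The GC$^+$ decoder of [1] restores reliability by solving for individual gradients. However, it uses a full-length upload from every client and gives up privacy at the PS. This leaves open whether a better code could be reliable, compressed and private at once, and at what cost.

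The closest earlier results concern hierarchical aggregation with straggling client-to-helper links [7]–[9]. There the download can be made independent of the number of clients, but the helpers act only after the whole erasure pattern has been collected. The secure protocols of [10], [11] use stored keys, together with inter-helper messages or a second round. To our knowledge, the tradeoff has not been determined when relays act on local knowledge alone. Cut-set bounds do not detect the difficulty, since they remain valid when the erasure pattern is public.

### A. Contributions

**(C1)** We find the sharp asymptotic tradeoff between sharing and uplink loads, including its leading constant. The price of compression, linear in [3], becomes exponential. The converse allows coded sharing, any topology, any subpacketization, and coefficients that depend arbitrarily on what a client has received.

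**(C2)** We find the corresponding tradeoff for perfectly secure aggregation without pre-shared keys. Security multiplies the optimal sharing load by $(1+o(1))/q$.

**(C3)** We give explicit codes attaining both tradeoffs, and a converse for every finite network. In particular, the benefit of unlimited cooperation is logarithmic in the number of clients.

**(C4)** We extend a classical inequality for increasing events [16, Thm. 2.38] to monotone families of subspaces. This makes the converse independent of the field and the gradient length.

### B. Paper Organization

Section II gives the model and Section III the codes. Section IV states the limits, and Section V develops the converse. Section VI concludes. The appendices prove the two subspace lemmas and the sharp constants.

## II. System Model and Preliminaries

### A. Communication Model

We use the homogeneous erasure network of [1]. Client $k\in[M]$ holds $\boldsymbol g_k\in\mathbb F^L$, where $\mathbb F$ is any field. The PS wants $\sum_k\boldsymbol g_k$. Each directed client-to-client link fails with probability $p\in(0,1)$, and each uplink fails with probability $p_0\in(0,1)$, all independently. Put

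$$q=1-p,\qquad q_0=1-p_0,\qquad \ell=\ln(1/q).$$

Let $T_m\subseteq[M]\setminus\{m\}$ be the set of clients whose link to client $m$ fails. Let $\tau_m=1$ if the uplink of client $m$ works. Client $m$ knows $T_m$ and no other link state. The PS knows all link states.

### B. Linear CoGC Schemes

Each client may draw a private mask. Its gradient and mask form a vector in $\mathbb F^d$, where $d\ge L$. Let $\mathcal E$ be the space of linear functionals on $\mathbb F^d$. Let $\mathcal E_0\subseteq\mathcal E$ be the $L$-dimensional subspace of functionals that ignore the mask. A scheme has two phases.

- **Sharing:** Client $k$ sends client $m$ the values of a basis of a subspace $A_{mk}\subseteq\mathcal E$. A client knows its own vector, so $A_{mm}=\mathcal E$.
- **Uploading:** Client $m$ uploads the values of a basis of a subspace $W_m\subseteq\bigoplus_{k\notin T_m}A_{mk}\subseteq\mathcal E^M$. This subspace may depend arbitrarily on $T_m$.

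All choices may also depend on a finitely valued public seed that is independent of the links. Define

$$U=\sum_{m:\,\tau_m=1}W_m,\qquad Z=\{(a,\dots,a):a\in\mathcal E_0\}.$$

The received symbols determine the sum if and only if $Z\subseteq U$. The overall outage probability is $P_O=\Pr(Z\not\subseteq U)$.

### C. Loads and Security

The sharing and uplink loads per client are

$$C=\frac1{ML}\sum_{m\ne k}\mathbb E\dim A_{mk},\qquad R=\frac1{ML}\sum_m\mathbb E\dim W_m .$$

The PS downloads $q_0RM$ gradient lengths on average, whereas collecting every gradient takes $M$. We call $1/(q_0R)$ the *aggregation gain*.

**Definition 1 (Secure Aggregation).** Let $\mathbb F$ be finite and the masks independent and uniform. A scheme is *secure* if, for every seed and link pattern, the law of the received symbols depends on the gradients only through their sum.

**Definition 2 (Optimal Sharing Load).** For an integer $b\ge1$, $C^\star(b)$ is the infimum of $\limsup C$ over sequences of schemes with $M\to\infty$, $P_O\to0$ and $\limsup q_0R\le1/b$. The field and $L$ may vary with $M$. The same infimum over secure schemes is $C^\star_{\rm sec}(b)$.

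## III. The Proposed Framework: Grouped CoGC

The construction combines familiar ingredients: grouping [2], [4], aligned Reed–Solomon codes [7], canceling masks [12], and ramp secret sharing [13].

Set $\beta=b$ and $z=0$ in the plain variant. In the secure variant, set $\beta=b+1$ and choose any collusion threshold $z\ge0$. Fix $n\le M-\beta$, a divisor $\kappa$ of $L$, and distinct nonzero $\alpha_1,\dots,\alpha_n\in\mathbb F$.

- **Grouping:** Partition the clients into $J=\lceil M/b\rceil$ groups of size at most $b$. Each member has a *summand*, initially its gradient.
- **Masking (secure variant):** For each $j<J$, one original member of group $j$ draws a uniform $\boldsymbol r_j\in\mathbb F^L$ and subtracts it from its summand. It also joins group $j+1$ with summand $\boldsymbol r_j$.
- **Relay assignment:** Fill every group up to size $\beta$ with other clients, whose summands are zero. Assign to each group $n$ clients outside it as relays.
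- **Sharing:** Each member cuts its summand into $\kappa$ equal pieces, which become the coefficients of degrees $0,\dots,\kappa-1$ of a polynomial. The next $z$ coefficients are fresh and uniform. The member sends the value at $\alpha_i$ to the group's $i$-th relay.
- **Uploading:** A relay that hears from all $\beta$ members uploads the sum of their values. Otherwise it uploads nothing for that group.
- **Aggregation at PS:** The PS interpolates each group's polynomial from $\kappa+z$ values and adds the group sums.

**Theorem 1 (Achievability).** *Let $\pi=q_0q^\beta$ and $\gamma\in(0,1)$, and suppose $\kappa+z\le(1-\gamma)\pi n$. Then*

$$C\le\frac{\beta Jn}{M\kappa},\qquad q_0R\le\frac{J\pi n}{M\kappa},\qquad P_O\le Je^{-\gamma^2\pi n/2}.$$

*The secure variant satisfies Definition 1. In addition, no coalition of $z$ clients learns anything about the other gradients from the sharing phase.*

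*Proof.* The loads follow by counting messages of length $L/\kappa$. The number of values received for one group is $\mathrm{Bin}(n,\pi)$. Chernoff's bound and a union bound give the outage estimate.

The $j$-th group sum carries the mask $\boldsymbol r_{j-1}-\boldsymbol r_j$, where $\boldsymbol r_0=\boldsymbol r_J=0$. Hence the first $J-1$ group sums are jointly uniform, and together with the total they determine the last. The other coefficients of the group polynomials are independent and uniform. This proves security.

A coalition of $z$ clients sees at most $z$ values of each outsider's polynomial. Every $z\times z$ matrix $(\alpha_i^{\kappa+j})_{i,\;0\le j<z}$ is invertible, so these values are independent and uniform whatever the summands are. ∎

Take $n=\lfloor M/2\rfloor$, $\gamma=(\ln M)^{-1/2}$ and $\kappa=\lfloor(1-\gamma)\pi n\rfloor-z$, with $z$ fixed. Whenever $q^{-\beta}\le M/\ln^3M$, Theorem 1 gives

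$$C\le(1+o(1))\frac{\beta}{b}\,\frac{q^{-\beta}}{q_0},\qquad q_0R\le\frac{1+o(1)}b,\qquad P_O\to0. \tag{1}$$

## IV. Performance Limits

Grouped CoGC discards a group whenever one member is missing, so for large $b$ it discards almost everything that was shared. The results below show that no linear way of recycling incomplete receptions is asymptotically better. Define

$$\varphi(y)=\int_0^1y^{-a}\,da=\frac{1-1/y}{\ln y},\qquad \varphi(\infty)=0.$$

**Theorem 2 (Finite-Network Converse).** *Every linear CoGC scheme with $P_O<p_0$ satisfies*

$$q_0R+\frac1M\ \ge\ \Big(1-\frac{P_O}{p_0}\Big)^2\,\ell\,\varphi\Big(\frac{q_0C}{q}\Big). \tag{2}$$

**Theorem 3 (Sharing–Uplink Tradeoff).** *For every $b\ge1$,*

$$\frac qe\cdot\frac{q^{-b}}{q_0}\ \le\ C^\star(b)\ \le\ \frac{q^{-b}}{q_0}. \tag{3}$$

*For fixed $q$ and $q_0$, as $b\to\infty$,*

$$C^\star(b)=(1+o(1))\frac{q^{-b}}{q_0},\qquad C^\star_{\rm sec}(b)=(1+o(1))\frac{q^{-(b+1)}}{q_0}. \tag{4}$$

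*Proof.* The upper bounds follow from (1). Theorem 2 and the lower bound in (3) are proved in Section V. The lower bounds in (4) are proved in Appendix C. ∎

**Corollary 1 (Logarithmic Gain of Cooperation).** *Suppose the sharing load may be as large as $C_M\to\infty$. The largest aggregation gain compatible with $P_O\to0$, with or without security, is*

$$(1+o(1))\log_{1/q}\min\{C_M,M\}.$$

*Proof.* Let $\bar C=\min\{C_M,M\}$. Setting the masks to zero increases neither the loads nor $P_O$, and leaves $\dim A_{mk}\le L$. Hence (2) applies with $C\le\bar C$. For achievability, use (1) with $\beta=\lfloor\log_{1/q}(\bar C/\ln^3\bar C)\rfloor$. ∎

For example, take $p=0.25$ and $p_0=0.4$, one of the settings simulated in [1]. With $M=10^4$ and $P_O\le10^{-3}$, the PS must download more than 300 gradient lengths on average, however much the clients share.

**Remark 1 (The Cause Is Local Knowledge).** Suppose all link states were announced before uploading. Let every client use the same Reed–Solomon code, of fixed rate below $qq_0$, over the same $O(\ln M)$ relays. With high probability each gradient is a known linear function of the pieces on its surviving paths. Each relay can then upload its contribution to the sum in $L$ symbols. A constant sharing load thus yields gain $\Omega(M/\ln M)$. Without the announcement, (2) shows that it yields only a constant gain.

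**Remark 2 (Scope of Theorem 2).** Bound (2) also holds when all outage probabilities are at least $p$ and $p_0$, since the seed can simulate extra erasures. For a fixed number $t_r$ of independent attempts without feedback, it holds with $p^{t_r}$ and $p_0^{t_r}$ in place of $p$ and $p_0$. In that case a link counts as working if some attempt succeeds, and the seed decides which ones do. Over $\mathbb R$, it covers differentiable nonlinear encoders and decoders, by linearizing at the zero input.

## V. Converse Analysis

The useful part of a client's upload lies in the span of the target and the other uploads. That span is independent of the client's erasures, yet the useful part must vanish on them. We show that a space of small dimension rarely contains such vectors. Since different directions of one gradient may be protected differently, we first need a way to measure protection direction by direction.

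### A. The Spectrum of a Random Subspace

Write $\dim(X\bmod D)=\dim X-\dim(X\cap D)$. Let $B$ be a random subspace of $\mathcal E$ with finitely many values, and put $F(A)=\mathbb E\dim(A\cap B)$. For $\theta\ge0$, let $D_B(\theta)$ be the largest subspace maximizing $F(A)-\theta\dim A$. Define the *spectrum* of $B$ and, for $\zeta>0$, its *weight* by

$$\theta_i(B)=\max\{\theta\ge0:\dim D_B(\theta)\ge i\},\qquad i\in[d],$$

$$\omega_B(X)=\int_0^\infty\frac{\dim(X\bmod D_B(\theta))}{(\theta+\zeta)^2}\,d\theta .$$

Both depend only on the law of $B$. The chain $D_B$ is a Harder–Narasimhan filtration, a standard construction (see, e.g., [17]).

**Lemma 1 (Spectrum and Weight).** *These objects are well defined, $D_B(\theta)$ shrinks as $\theta$ grows, and $1\ge\theta_1\ge\dots\ge\theta_d\ge0$. Moreover:*

*(a) $\sum_i\theta_i=\mathbb E\dim B$, and*

$$\sum_i\min\{\theta_i,\theta\}=\min_A\{F(\mathcal E)-F(A)+\theta\dim A\}, \tag{5}$$

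*with the minimum attained at $D_B(\theta)$.*

*(b) If $B\subseteq B'$ almost surely, then $\theta_i(B)\le\theta_i(B')$ and $\omega_{B'}\le\omega_B$.*

*(c) $\omega_B$ is monotone and subadditive, and $\omega_B(X)\ge\sum_{i\le\dim X}(\theta_i+\zeta)^{-1}$.*

*(d) $\mathbb E\,\omega_B(A\cap B)\le\dim A$ for every fixed subspace $A$.*

Let $T^t$ be a random set containing each index independently with probability $1-e^{-t}$.

**Lemma 2 (Threshold Inequality for Subspaces).** *Let $T\mapsto B(T)$ be an inclusion-reversing map from the subsets of a finite set to the subspaces of $\mathcal E$. For $t>0$ and $0<a<1$,*

$$\mathbb E\dim B(T^{at})\ \ge\ \sum_i\theta_i\big(B(T^t)\big)^a .$$

The lemmas are proved in Appendices A and B. For $d=1$, Lemma 2 is the classical inequality [16, Thm. 2.38].

### B. The Uplink Constraint

For a subspace $V\subseteq\mathcal E^M$, define

$$V[T]=\{v\in V:v_j=0\text{ for all }j\in T\},\qquad B_k(V,T)=\{v_k:v\in V[T\setminus\{k\}]\}.$$

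Then $\dim B_k(V,T)=\dim V[T\setminus\{k\}]-\dim V[T\cup\{k\}]$. If $T^s$ is drawn from a set $N\subseteq[M]$, differentiating in each index's inclusion probability gives

$$-\frac d{ds}\mathbb E\dim V[T^s]=e^{-s}\sum_{k\in N}\mathbb E\dim B_k(V,T^s). \tag{6}$$

This is the area theorem for erasure channels [14]. Combining it with a threshold inequality follows an idea of [15].

**Lemma 3 (Dimension Bound).** *For every fixed $V\subseteq\mathcal E^M$ and $t>0$,*

$$\dim V\ge t\sum_{k=1}^M\sum_{i=1}^d\varphi\Big(\frac{e^t}{\theta_i(B_k(V,T^t))}\Big).$$

*Proof.* Integrate (6) with $N=[M]$ over $[0,t]$, and apply Lemma 2 with $a=s/t$. Then use $\int_0^te^{-s}\theta^{s/t}\,ds=t\varphi(e^t/\theta)$. ∎

Now fix a scheme, and put

$$V=U+Z,\qquad \rho=q_0R+1/M,\qquad c=q_0C.$$

Since $\tau_m$ is independent of $W_m$, we have $\mathbb E\dim V\le\rho ML$.

Fix $t\in(0,\ell]$. For each realization of $V$, let $\theta_{k,i}$, $D_k$ and $\omega_k$ be the spectrum, chain and weight of $B_k(V,T^t)$. Here $T^t$ is a fresh set, independent of the network. Draw $K\in[M]$ and $I\in[L]$ uniformly and independently of everything else, and set

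$$Y_t=\frac{e^t}{\theta_{K,I}}\in(1,\infty],\qquad \Gamma_t=\frac1{ML}\,\mathbb E\sum_k\sum_{i>L}\varphi\Big(\frac{e^t}{\theta_{k,i}}\Big).$$

The term $\Gamma_t$ accounts for the extra dimensions introduced by masks. Lemma 3 gives

$$\mathbb E\,\varphi(Y_t)+\Gamma_t\le\rho/t. \tag{7}$$

### C. The Sharing Constraint

Let $\mathcal S_k$ be the event that the received uploads of clients other than $k$ determine the sum. It is independent of $\tau_k$, so $\Pr(\mathcal S_k^c)\le P_O/p_0$. Write $\mathcal S=\mathcal S_K$.

**Lemma 4 (Sharing Bound).** *For $0<t\le\ell$,*

$$\sum_k\mathbb E[\omega_k(\mathcal E_0);\mathcal S_k]\le cML,\qquad \mathbb E[Y_t;\mathcal S]\le c/q. \tag{8}$$

*There are also events $\mathcal G_t$ such that $\mathbb E[Y_t;\mathcal G_t]\le c$ and, for $0<t_0<\ell$,*

$$\int_{t_0}^{\ell}\Pr(\mathcal S\setminus\mathcal G_t)\,dt\le\frac{\mathbb E[1/Y_{t_0}]+\Gamma_{t_0}}q. \tag{9}$$

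The factor $1/q$ in (8) arises because a client never loses its own gradient. The second part of the lemma will be used to remove it.

*Proof.* Give each client-to-client link an independent unit-rate exponential clock, and let the link fail if its clock is at most $\ell$. Let $T_m^t\subseteq T_m$ contain the clients whose link to $m$ has clock at most $t$. Put

$$V_m=Z+\sum_{m'\ne m:\ \tau_{m'}=1}W_{m'}\ \subseteq V.$$

The seed and $V_m$ are jointly independent of $(T_m^t,\tau_m)$. For $m\ne k$ with $\tau_m=1$ and $k\notin T_m^t$, define

$$X_{mk}=A_{mk}\cap B_k(V_m,T_m^t),\qquad X^\circ_{mk}=A_{mk}\cap B_k(V_m,T_m^t\cup\{m\}).$$

In all other cases let both subspaces be zero.

*Covering.* On $\mathcal S_k$, each $(a,\dots,a)\in Z$ is a sum of vectors $w^m\in W_m$ over clients $m\ne k$ with $\tau_m=1$. Solving for $w^m$ shows that $w^m\in V_m$. Also, $w^m$ vanishes on $T_m$, and $w^m_k\in A_{mk}$. Hence $w^m_k\in X_{mk}$, so

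$$\mathcal E_0\subseteq\sum_{m\ne k}X_{mk}\quad\text{on }\mathcal S_k. \tag{10}$$

*Weights.* Condition on the seed and $V_m$. Let $\omega_{mk}$ be the weight of $B_k(V_m,T^t)$, which is now fixed. Lemma 1(b) gives $\omega_k\le\omega_{mk}$. The event $\{\tau_m=1,\ k\notin T_m^t\}$ has probability $q_0e^{-t}$ and is independent of $T_m^t\setminus\{k\}$.

The set $T_m^t$ has the law of $T^t$ conditioned on $m\notin T^t$, an event of probability $e^{-t}$. The set $T_m^t\cup\{m\}$ has the law of $T^t\cup\{m\}\supseteq T^t$. Lemma 1(d) and monotonicity therefore give

$$\mathbb E\,\omega_k(X_{mk})\le q_0\,\mathbb E\dim A_{mk},\qquad \mathbb E\,\omega_k(X^\circ_{mk})\le q_0e^{-t}\,\mathbb E\dim A_{mk}.$$

Sum the first inequality over $m\ne k$ and use (10). Subadditivity gives the first bound in (8). The lower bound in Lemma 1(c), with $\zeta\downarrow0$ and $e^t\le1/q$, gives the second.

Let $P_k=\sum_{m\ne k}X^\circ_{mk}$ and $\mathcal G_t=\{I\le\dim P_K\}$. The same argument applied to $P_k$ gives $\mathbb E[Y_t;\mathcal G_t]\le c$.

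*Lost dimensions.* By (10),

$$ML\,\Pr(\mathcal S\setminus\mathcal G_t)\le\sum_m\sum_{k\ne m}\mathbb E[\dim X_{mk}-\dim X^\circ_{mk}].$$

For fixed $m$, the inner sum is at most

$$e^{-t}\sum_{k\ne m}\mathbb E\big[\dim B_k(V_m,T_m^t)-\dim B_k(V_m[\{m\}],T_m^t)\big].$$

By (6) with $N=[M]\setminus\{m\}$, this equals $-h_m'(t)$, where

$$h_m(t)=\mathbb E\big[\dim V_m[T_m^t]-\dim V_m[T_m^t\cup\{m\}]\big]=\mathbb E\dim B_m(V_m,T^t).$$

By Lemma 1(a), $0\le h_m(t)\le\mathbb E\sum_i\theta_{m,i}$. Integrate from $t_0$ to $\ell$, and use $1/y\le\varphi(y)$ for $y\ge1$ on the terms with $i>L$. This gives (9). ∎

### D. Proof of Theorem 2 and of (3)

The integral formula shows that $\varphi$ is decreasing and convex, that $u\mapsto\varphi(e^u)$ is convex, and that

$$\varphi(\lambda y)\ge\varphi(y)/\lambda\qquad(\lambda\ge1). \tag{11}$$

For any event $\mathcal H$, Jensen's inequality and (11) give

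$$\mathbb E[Y;\mathcal H]\le y\quad\Longrightarrow\quad\mathbb E[\varphi(Y);\mathcal H]\ge\Pr(\mathcal H)^2\varphi(y). \tag{12}$$

Apply (12) to (8), and insert the result in (7) with $t=\ell$. This proves (2).

Now consider a sequence as in Definition 2, and let $y=\limsup c/q$. Then $y\ge1$ by (8), and $1/b\ge\ell\varphi(y)$ by (2). Since $\varphi(y)\ge1/(1+\ln y)$ for $y\ge1$, we get $y\ge q^{-b}/e$. This is the lower bound in (3). ∎

## VI. Conclusion

This work determined the asymptotic cost of compressing the uplink in linear CoGC. Each additional unit of aggregation gain multiplies the required sharing by $1/q$, and keyless security costs one more such factor. Reliability therefore need not expose individual gradients, but large gains require more than local knowledge of the link states. Two questions remain open. The first is whether $C^\star(b)=q^{-b}/q_0$ for each fixed $b$, where (3) leaves a factor $e/q$. The second is whether nonlinear codes over finite alphabets can do better.

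## Appendix A: Proof of Lemma 1

Since $(A+A')\cap B\supseteq(A\cap B)+(A'\cap B)$, we have

$$F(A+A')+F(A\cap A')\ge F(A)+F(A').$$

The function $f(A)=F(A)-\theta\dim A$ satisfies the same inequality and takes finitely many values. Its maximizers are therefore closed under sums, and a largest one exists.

Next we use the comparison argument of Topkis [18]. Let $B\subseteq B'$ and $\theta\ge\theta'$, with objectives $f,f'$ and largest maximizers $D,D'$. The quantity $\dim(A\cap B')-\dim(A\cap B)$ is the dimension of the image of $A\cap B'$ in $B'/B$. Hence $f'-f$ is nondecreasing in $A$, and

$$f'(D+D')-f'(D')\ge f'(D)-f'(D\cap D')\ge f(D)-f(D\cap D')\ge0.$$

Thus $D\subseteq D'$. This proves nesting and (b).

We have $D_B(0)=\mathcal E$, and $D_B(\theta)=0$ for $\theta>1$. The chain is finite, and being a maximizer is a closed condition on $\theta$. Hence the maxima defining the spectrum are attained.

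Let $\vartheta_1>\dots>\vartheta_r$ be the distinct spectral values. Write $H_j=D_B(\vartheta_j)$ and $H_0=0$. For $\theta$ just above $\vartheta_j$ we have $D_B(\theta)=H_{j-1}$, so $H_{j-1}$ is also a maximizer at $\vartheta_j$. Consequently, for every $A$,

$$F(A)-F(H_{j-1})\le\vartheta_j(\dim A-\dim H_{j-1}), \tag{13}$$

with equality at $A=H_j$. Telescoping these equalities gives (a).

The function $X\mapsto\dim(X\bmod D_B(\theta))$ is monotone and subadditive. It is at least $\#\{i\le\dim X:\theta_i<\theta\}$. Integration gives (c).

For (d), let $e_j(X)=\dim(X\cap H_j)-\dim(X\cap H_{j-1})$, so that $\omega_B(X)=\sum_je_j(X)/(\vartheta_j+\zeta)$. Put $A_j=(A\cap H_j)+H_{j-1}$. Comparing images in $\mathcal E/H_{j-1}$ gives

$$e_j(A\cap B)\le\dim(A_j\cap B)-\dim(H_{j-1}\cap B).$$

By (13), the right side has expectation at most $\vartheta_je_j(A)$. Divide by $\vartheta_j+\zeta$ and sum over $j$. ∎

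## Appendix B: Proof of Lemma 2

Write $\Psi(B)=\sum_i\theta_i(B)^a$. We claim the following. Suppose $B^0\subseteq B^1$ almost surely, and the law of $B$ is the mixture of the laws of $B^1$ and $B^0$ with weights $u$ and $1-u$. Then

$$\Psi(B)\le u^a\Psi(B^1)+(1-u^a)\Psi(B^0). \tag{14}$$

The lemma follows by induction on the ground set. For the empty set, $B$ is deterministic and $\Psi(B)=\dim B$. In the inductive step, condition on one index, use (14) with $u=e^{-t}$, and note that $u^a=e^{-at}$.

*A common basis.* Any two chains of subspaces admit a common adapted basis, by the Bruhat decomposition. Choose a basis in which all members of the chains $D_{B^0}$ and $D_{B^1}$ are coordinate subspaces. Write $\mathcal E_Q$ for the coordinate subspace indexed by $Q\subseteq[d]$, and write $x(Q)=\sum_{i\in Q}x_i$.

For an ordering $o$ of $[d]$, let $x^o_i(X)=1$ if some vector of $X$ has $i$ as its last nonzero coordinate, and let $x^o_i(X)=0$ otherwise. This vector is monotone in $X$. Gaussian elimination gives

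$$x^o(X)(Q)\ge\dim(X\cap\mathcal E_Q), \tag{15}$$

with equality when $Q$ is an initial segment of $o$.

*A minimum-norm point.* Following Fujishige [19], let $x=\sum_o\lambda_o\,\mathbb E\,x^o(B)$ be the point of least Euclidean norm in the convex hull of the vectors $\mathbb E\,x^o(B)$. Put $Q_\theta=\{i:x_i>\theta\}$. Let $y=\mathbb E\,x^o(B)$ for an ordering that sorts $x$ decreasingly. By (15), $y(Q_\theta)=F(\mathcal E_{Q_\theta})\le x(Q_\theta)$. Minimality gives

$$0\le\langle x,y-x\rangle=\int_0^\infty\big(y(Q_\theta)-x(Q_\theta)\big)\,d\theta .$$

Hence $x(Q_\theta)=F(\mathcal E_{Q_\theta})$ for almost every $\theta>0$. For these $\theta$, taking $A=\mathcal E_{Q_\theta}$ in (5) yields

$$\sum_i\min\{\theta_i(B),\theta\}\le\sum_i\min\{x_i,\theta\}. \tag{16}$$

*Splitting the point.* For $j\in\{0,1\}$, let $x^j=\sum_o\lambda_o\,\mathbb E\,x^o(B^j)$. Then $0\le x^0\le x^1$ and $x=ux^1+(1-u)x^0$. Write $D_{B^j}(\theta)=\mathcal E_Q$. By (5) and (15),

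$$\sum_i\min\{\theta_i(B^j),\theta\}\ge x^j([d]\setminus Q)+\theta|Q|\ge\sum_i\min\{x^j_i,\theta\}. \tag{17}$$

Integrate (16) and (17) using the identity

$$v^a=a(1-a)\int_0^\infty\min\{v,\theta\}\,\theta^{a-2}\,d\theta\qquad(v\ge0).$$

This gives $\Psi(B)\le\sum_ix_i^a$ and $\sum_i(x^j_i)^a\le\Psi(B^j)$.

Finally, put $h=u(x_i^1-x_i^0)\ge0$. Concavity gives

$$(x_i^0+h)^a-(x_i^0)^a\le(ux_i^0+h)^a-(ux_i^0)^a,$$

which says $x_i^a\le u^a(x_i^1)^a+(1-u^a)(x_i^0)^a$. Summing over $i$ proves (14). ∎

## Appendix C: Proof of the Lower Bounds in (4)

Let $\sigma=1$ for the secure bound and $\sigma=0$ for the plain bound. For fixed $b$, the schemes in any sequence from Definition 2 eventually satisfy

$$1/M\le b^{-3},\qquad \Pr(\mathcal S^c)\le b^{-3},\qquad \rho\le1/b+2b^{-3}.$$

We show that these conditions imply $\ln c\ge(b+\sigma)\ell-o(1)$. All asymptotics below are for $b\to\infty$ and are uniform over schemes. We may assume $c\le q^{-b-1}$, since otherwise there is nothing to prove. Set $\delta=b^{-3/2}$ and $t_0=\ell-2\delta$.

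### Step 1: A client's own gradient gives negligible help

Let $w=\Pr(Y_{t_0}\le b^2)$. Apply (12) to $\mathcal S\cap\{Y_{t_0}>b^2\}$, using (8). Then (7) gives

$$w\varphi(b^2)+(1-2w-2b^{-3})\,\varphi(q^{-b-2})+\Gamma_{t_0}\le\rho/t_0 .$$

We have $\varphi(q^{-b-2})=1/(b\ell)+O(b^{-2})$ and $\rho/t_0\le1/(b\ell)+O(b^{-2})$. Also, $\varphi(b^2)-2\varphi(q^{-b-2})\ge1/(3\ln b)$ for large $b$. Therefore

$$\Gamma_{t_0}=O(b^{-2}),\qquad \mathbb E[1/Y_{t_0}]\le w+b^{-2}=O(b^{-2}\ln b).$$

By (9), some $t\in[\ell-2\delta,\ell-\delta]$ satisfies

$$\eta:=\Pr(\mathcal G_t^c\mid\mathcal S)=O(b^{-1/2}\ln b).$$

Fix this $t$. Put $s=\Pr(\mathcal S)$ and $u=\mathbb E[\ln Y_t\mid\mathcal S]>0$. Apply Jensen's inequality separately on $\mathcal S\cap\mathcal G_t$ and $\mathcal S\setminus\mathcal G_t$. Lemma 4 gives

$$u\le(1-\eta)\ln\frac c{s(1-\eta)}+\eta\ln\frac c{qs\eta}=\ln c+o(1). \tag{18}$$

### Step 2: Security forces extra dimensions

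For a secure scheme we prove

$$\Gamma_t\ge\frac{1-o(1)}{b^2\ell}. \tag{19}$$

A mask-free functional in $U$ has a deterministic value. By security, this value depends only on the sum. Hence $U\cap\mathcal E_0^M\subseteq Z$, and so $V\cap\mathcal E_0^M=Z$.

Let $\nu=\lceil b^4q^{-b}\rceil$. Draw fresh independent copies $T_{(1)},\dots,T_{(\nu)}$ of $T^t$, and put

$$V'=\sum_{j\le\nu}V[T_{(j)}]\ \subseteq V.$$

We bound $\mathbb E\dim V'$ from both sides.

*Lower bound.* The expected dimension of a sum of i.i.d. subspaces has nonincreasing increments. Applying this conditionally on $V$ gives

$$\mathbb E\big[\dim V[T^t]-\dim V'[T^t]\big]=\mathbb E\dim(V[T^t]\bmod V')\le\rho ML/\nu .$$

Subtract (6) for $V'$ from (6) for $V$, and integrate over $[t,\ell]$. The integrand is nonnegative, so some $t'\in[\ell-\delta,\ell]$ satisfies

$$e^{-t'}\sum_k\mathbb E\big[\dim B_k(V,T^{t'})-\dim B_k(V',T^{t'})\big]\le\frac{\rho ML}{\nu\delta}.$$

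Define $Y'$ as $Y_{t'}$ with $V'$ in place of $V$. By Lemma 1(a) and (b), $Y'\ge Y_{t'}$ and

$$\mathbb E[1/Y_{t'}-1/Y']\le\frac{\rho}{\nu\delta}=O(b^{-3}q^b).$$

By (8) and Markov's inequality, with probability $1-O(1/b)$ we have both $Y_{t'}\le bq^{-b}$ and $1/Y_{t'}-1/Y'\le q^b/(2b)$. On that event $Y'\le2bq^{-b}$. Lemma 3 applied to $V'$ now gives

$$\frac{\mathbb E\dim V'}{ML}\ge t'\,\mathbb E\varphi(Y')\ge\frac{1-o(1)}b. \tag{20}$$

*Upper bound.* Use the spectra and chains of $V$ at time $t$, and define

$$N_k=D_k(1/\nu)+\sum_{j\le\nu}B_k(V,T_{(j)}).$$

Then $V'\subseteq\bigoplus_kN_k$. Each of the $\nu$ random summands adds at most its dimension modulo $D_k(1/\nu)$. Hence (5) with $\theta=1/\nu$ gives

$$\mathbb E[\dim N_k\mid V]\le\sum_i\min\{1,\nu\theta_{k,i}\}\le L+\sum_{i>L}\min\{1,\nu\theta_{k,i}\}.$$

By security, the map $V'\to\bigoplus_k(N_k+\mathcal E_0)/\mathcal E_0$ has its kernel in $Z$. Therefore

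$$\dim V'\le L+\sum_k\big(\dim N_k-L+\dim(\mathcal E_0\bmod D_k(1/\nu))\big).$$

The definition of the weight gives $\dim(\mathcal E_0\bmod D_k(1/\nu))\le(1/\nu+\zeta)\,\omega_k(\mathcal E_0)$. Use this with (8) on $\mathcal S_k$, use the trivial bound $L$ off $\mathcal S_k$, and let $\zeta\downarrow0$. We obtain

$$\frac{\mathbb E\dim V'}{ML}\le\frac1{ML}\,\mathbb E\sum_k\sum_{i>L}\min\{1,\nu\theta_{k,i}\}+\frac1M+\frac c\nu+\Pr(\mathcal S^c). \tag{21}$$

The last three terms are $O(b^{-3})$.

By (11), $\varphi(e^t/\theta)\ge\min\{1,\nu\theta\}\,\varphi(\nu e^t)$. Moreover, $\varphi(\nu e^t)=(1-o(1))/(b\ell)$. Combining these facts with (20) and (21) proves (19).

### Step 3: Combining the bounds

Use (7) and the convexity of $u\mapsto\varphi(e^u)$, together with (19) when $\sigma=1$. They give

$$\frac{1-e^{-u}}u=\varphi(e^u)\le\frac{\rho/t-\Gamma_t}s\le\frac1{b\ell}\Big(1-\frac\sigma b+o\Big(\frac1b\Big)\Big).$$

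Since $\varphi(e^u)\ge1/(1+u)$, we first get $u\ge b\ell-2$ for large $b$. Thus $e^{-u}$ is exponentially small, and the same display gives $u\ge(b+\sigma)\ell-o(1)$. By (18),

$$C=\frac c{q_0}\ge(1-o(1))\,\frac{q^{-(b+\sigma)}}{q_0}.\qquad∎$$
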